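# An Approximation Scheme for All Proper Constrained Forest Problems in Minor-Free Graphs and Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Williamson showed that every constrained forest problem defined by a proper function can be approximated within a factor of 2. We lower this factor to $1+\varepsilon$, for every fixed $\varepsilon>0$, provided that the graph excludes a fixed minor or its shortest path metric has bounded doubling dimension. The algorithm is deterministic, runs in polynomial time, and needs only an evaluation oracle for the function. Earlier approximation schemes in these settings treat particular problems, such as Steiner tree and Steiner forest. Ours also covers the non-fixed point-to-point connection problem and partitioning into trees of zero total charge over any abelian group. We do not improve the polynomial-time guarantee for unrestricted graphs, where no approximation scheme exists unless P = NP.

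**Key words.** Approximation schemes, proper functions, excluded minors, doubling dimension, point-to-point connection

**AMS subject classifications.** 68W25, 90C27

## 1. Introduction

Let $G=(V,E)$ be a connected graph on $n$ vertices with costs $c:E\to\mathbb Q_+$, and let $f:2^V\to\{0,1\}$. We study the integer program

$$(IP)\qquad \text{Min }\sum_{e\in E}c_ex_e\quad\text{subject to}\quad x(\delta(S))\ge f(S)\ \ (\emptyset\ne S\subset V),\qquad x\in\{0,1\}^E,$$

and denote its value by $Z^*_{IP}$. The function $f$ is *proper* if $f(V)=0$, $f(S)=f(V-S)$ for all $S$, and the sets of value 0 are closed under disjoint union. The members of $A=\{v:f(\{v\})=1\}$ are the *terminals*.

The main theorem of Goemans and Williamson [13] gives a $(2-2/|A|)$-approximation algorithm for every proper function. Better guarantees have since been found for individual functions, most notably that of the Steiner forest problem. For this problem the factor 2 has been beaten in general graphs [1, 15]. There are also approximation schemes for it in graphs of bounded genus or treewidth [6] and in doubling metrics [4, 9]. For the whole class of proper functions, we know of no published constant below 2, even in planar graphs or the Euclidean plane. We prove the following.

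**THEOREM 1.1.** *Fix $h$ and $\varepsilon>0$. Suppose that $G$ has no $K_h$ minor, or that its shortest path metric has doubling dimension at most $h$. Given an evaluation oracle for any proper function $f$, a solution to (IP) of cost at most $(1+\varepsilon)Z^*_{IP}$ can be found in deterministic polynomial time.*

Some restriction on $G$ is necessary, since the Steiner tree problem is APX-hard [7]. Thus, unless P = NP, a minor-closed class admits such a scheme exactly when it is not the class of all graphs. The exponent of our running time grows very quickly with $h$ and $1/\varepsilon$. Also, unlike [13], we compare with the integer optimum. This is unavoidable, because the gap of the linear relaxation tends to 2 already on cycles.

A general proper function does not say which terminals must be connected. Hence a small local change can make a solution infeasible far away, and partial solutions have no evident short description. We address this in three steps. First, we repeatedly cut off a piece of the instance whose boundary is cheap to connect, and pass its terminals to the rest of the instance as a single unit. Second, since the price of a cut depends on the unknown optimum, we choose the cuts against a fractional substitute for the optimum, which we improve over repeated passes. Third, we show that a smallest piece can be solved almost optimally by dynamic programming.

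Several ingredients are borrowed. The initial decomposition is the prize-collecting clustering of Bateni, Hajiaghayi and Marx [6], which builds on the growth procedure of [13]. Splitting off dense regions and solving them separately is an idea of Bartal, Gottlieb and Krauthgamer [5]. The passes use multiplicative weights [3], and the dynamic program uses portals in the spirit of Arora [2].

Section 2 describes and analyzes the algorithm, assuming a theorem on smallest pieces that is proved in Section 3. Section 4 gives applications, together with previous work on the individual problems. Section 5 gives an extension on oracle calls in arbitrary graphs, and Section 6 concludes.

## 2. The Algorithm for Proper Constrained Forest Problems

### 2.1. Description

Let $d$ be the shortest path metric, and let $\mathrm{mst}(Q)$ be the cost of a minimum spanning tree on $Q$ under $d$. Call a set *neutral* if its $f$-value is 0. Neutral sets are closed under disjoint unions and nested differences [13, Observation 2.1], so $f(S)=f(S\cap A)$.

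We regard terminals as tokens which the algorithm may move between vertices. An edge set $F$ *serves* a neutral set $U$ of terminals if the members of $U$ in each component of $(V,F)$ form a neutral set. This property survives the addition of edges, and it is enough to check it for all components but one. With the terminals in their original places, $F$ is feasible for (IP) exactly when it serves $A$.

**The growth procedure.** This procedure takes a graph with costs, possibly a root, and a rule saying which components are *active*. Starting from the empty forest, it raises a variable $y_S$ at unit rate for each active component $S$. It adds an edge $e$ between two components when $\sum_{S:e\in\delta(S)}y_S=c_e$. The root's component is never active, and an inactive component stays inactive until it is merged. Growth stops when no component is active.

A rootless set is *dead* if it was ever an inactive component. While some dead set is left by exactly one forest edge, we delete that edge. Let $\mathcal L$ be the laminar family consisting of the components at the end of growth and the dead sets used for deletions. The *remainder* of a member of a laminar family is that member minus all smaller members.

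**Clustering.** Compute the 2-approximate forest $F_0$ of [13] and contract its components. Give each resulting node a budget of $1/\varepsilon$ times the cost of its tree. Run the growth procedure without a root. A component is active while one of its nodes has unspent budget, and its growth is charged to such a node.

Adding the resulting edges to $F_0$ gives trees $T_i$ with neutral terminal sets $A_i$. We serve each $A_i$ separately and output a spanning forest of the union. From now on, consider one such tree $T_0$, of cost $\tau>0$. Put $\eta=\varepsilon^2$, and assume that $\eta\le 1/6$.

**Rounding.** Let $\theta=\eta\tau/n$. In the minor-free case, replace $c_e$ by $\lfloor c_e/\theta\rfloor+1$. In the doubling case, move each terminal to its nearest point in a $\theta$-net of $V$, and use the complete graph on the net with costs $\lceil d/\theta\rceil$. These costs form a metric of doubling dimension $O(h)$.

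In the original units, transferring a forest to or from the new instance adds $O(n\theta)=O(\eta\tau)$ to its cost. We may therefore assume that costs are positive integers and that $\tau=O(n/\eta)$. If the image of $T_0$ is a single vertex, nothing remains to be done.

**Pieces.** The algorithm maintains a connected subgraph $T$ containing all terminals and a vector $x\in\mathbb Q_+^E$. Let $z=x+\chi^T$.

We call both vertices and edges *nodes*. A *link* is a pair $(v,e)$ with $v$ an end of $e$, and it is *located* at $v$. Connectivity of a set of nodes refers to these links. For a set $X$ of nodes, $\partial X$ is the set of links with exactly one member in $X$. For nonempty $Q\subseteq V$ and an edge vector $a$, define

$$w(X)=\sum_{e\in X}z_ec_e,\qquad z(\partial X)=\sum_{(v,e)\in\partial X}z_e,\qquad \lambda(a)=\sum_{(v,e)\in\partial X}a_e\,d(v,Q).$$

The *patching cost* is $\pi(X,Q)=\mathrm{mst}(Q)+\lambda(z)$.

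Constants $\Delta<\Delta'$, depending only on $h$ and $\eta$, will be chosen in Section 3. A pair $(X,Q)$ with $|Q|\le\Delta$ is a *piece of the first kind* if

$$w(X)>0\quad\text{and}\quad \pi(X,Q)+c(T\cap X)\le\eta\, w(X).$$

It is a *piece of the second kind* if

$$c(T\cap X)>0\quad\text{and}\quad \frac{\pi(X,Q)}{\eta\,c(T\cap X)}+\frac{z(\partial X)}{\Delta}\le1 .$$

In both cases $\pi(X,Q)\le\eta w(X)$. While $T$ has an edge a piece exists, since we can take $X=V\cup E$ and $|Q|=1$.

**Cutting a piece.** Let $B$ be a connected subgraph containing $Q$ of cost at most $\mathrm{mst}(Q)$. Let $P_v$ be a fixed shortest path from $v$ to $Q$, and define the linear map

$$a^X=a|_{E-X}+\sum_{(v,e)\in\partial X}a_e\chi^{P_v}.$$

To cut the piece, we replace $x$ by $x^X+\chi^B$ and move all terminals in $X$ to one vertex of $Q$. If $T$ meets $X$, we also replace $T$ by the union of $B$, the edges of $T$ outside $X$, and the paths $P_v$ for the links $(v,e)$ of $T$ in $\partial X$. The new $T$ is connected and contains all terminals.

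The cut leaves behind an *inner problem*, which concerns the terminals of $X$ in their positions before the move. An edge set $F$ solves it if, in each component of $(V,F)$ that avoids $Q$, these terminals form a neutral set.

The *trivial solution* consists of the edges of $T\cap X$ and the paths $P_v$ for the links of $T$ in $\partial X$. It joins every terminal of $X$ to $Q$, unless $T\subseteq X$, in which case it joins all terminals to each other. It costs at most $c(T\cap X)+\pi(X,Q)$. We use it for pieces of the first kind.

**The table.** For a piece of the second kind, let $\mathcal D$ consist of the sets $D\subseteq T\cap X$ with at most $\Delta'$ links of $T$ in $\partial D$. The table is indexed by pairs $(D,\Pi)$. Here $D\in\mathcal D$, and $\Pi$ is a family of at most $\Delta'$ vertex sets, called *blocks*, each of size at most $\Delta'$. An edge set $F$ *fits* $(D,\Pi)$ if

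- each block lies in one component of $(V,F)$, and
- in each component meeting no block, the terminals lying in $D$ form a neutral set.

The *basic sets* are the edge sets of the members of $\mathcal D$, and one shortest path for each pair of vertices. In a round, we form every union of at most $\Delta'$ basic or already stored sets. At each index we keep the cheapest fitting set seen so far. After $(n+1)(n+2|E|+1)$ rounds we return the entry at $(T\cap X,\{\{q\}:q\in Q\})$. This entry exists, because the trivial solution is a candidate, and it solves the inner problem.

**Passes.** A pass cuts pieces until $T$ has no edges. Let $M_j$ be the composition of the maps $a\mapsto a^X$ that precede the $j$th cut, and let $\lambda_j$ be the function $\lambda$ of that cut. The *loss* of an edge in the pass is

$$\ell_e=\sum_j\lambda_j(M_j\chi^{e}).$$

Let $E_0=\{e:c_e\le\tau\}$ and $m=|E_0|$. The algorithm for one tree appears in Figure 1.

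> **Input:** A tree $T_0$ of cost $\tau$ containing a neutral set of terminals
> **Output:** An edge set serving these terminals
>
> 1. Set $u_e\leftarrow1$ for all $e\in E_0$.
> 2. Perform steps 3–5 a total of $\lceil\tau m\ln(m+1)/\eta\rceil$ times.
> 3. Set $T\leftarrow T_0$ and $F\leftarrow\emptyset$, and reset the terminals. For $e\in E_0$, let $x_e$ be $\tau u_e/(c_e\sum_{e'}u_{e'})$, rounded up to a multiple of $1/m$. Set $x_e\leftarrow0$ elsewhere.
> 4. While $T$ has an edge:
>    - If a piece of the first kind exists, choose one and take its trivial solution.
>    - Otherwise choose a piece of the second kind with the fewest nodes of $T$, and solve it by the table.
>    - Add the solution and $B$ to $F$, and cut the piece.
> 5. Set $u_e\leftarrow u_e\bigl(1+\ell_e/(\tau mc_e)\bigr)$ for all $e\in E_0$.
> 6. Return the cheapest $F$ found in any pass.

FIG. 1. *The algorithm for one tree.*

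### 2.2. Analysis

We begin with the growth procedure and the clustering, following [13] and [6].

**LEMMA 2.1.** *The forest returned by the growth procedure costs at most $2\sum_Sy_S$. Its components are exactly the remainders of the members of $\mathcal L$.*

*Proof.* Fix a moment of the growth and contract the current components. The returned edges between them form a forest in which no inactive node, except possibly the root's, is a leaf. So the active nodes have average degree at most 2. Integrating over time gives the cost bound.

The second statement holds before any deletion. Suppose that $e$ is deleted because of $S$, and that $e$ lies in the tree spanning the remainder of $S_0$. By laminarity, $S$ is contained in $S_0$ but in no smaller member. Hence the remainder of $S$ is its intersection with that tree, which is one side of $e$. The new remainder of $S_0$ is the other side. ☐

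**LEMMA 2.2.** *Let $\mathrm{opt}(A_i)$ be the least cost of serving $A_i$. Then*

$$\sum_ic(T_i)\le 6Z^*_{IP}/\varepsilon\qquad\text{and}\qquad\sum_i\mathrm{opt}(A_i)\le(1+2\varepsilon)Z^*_{IP}.$$

*Proof.* By Lemma 2.1 the trees cost at most $(1+2/\varepsilon)c(F_0)$, which gives the first bound.

Let $F^*$ be optimal. Call a node *exhausted* if $F^*$ crosses every set whose growth was charged to it. The budgets of exhausted nodes total at most $c(F^*)$, so their trees cost at most $\varepsilon c(F^*)$.

Suppose that unexhausted nodes $u,v$ are connected by $F^*$ in the contracted graph but lie in different trees $T_i$. Some $S\in\mathcal L$ contains just one of them, say $u$. Some set that $F^*$ does not cross was charged to $u$. That set contains $v$, so it strictly contains $S$. This is impossible, since the budget of $u$ was already spent when $S$ became inactive.

Add the exhausted trees to $F^*$. In each resulting component, the terminals of unexhausted trees belong to a single $A_i$. If there are such terminals, assign the component to $i$. Its intersection with $A_i$ is neutral, since it arises from a neutral set by removing the terminal sets of whole exhausted trees. So $A_i$ is served by the components assigned to $i$ together with the exhausted trees inside $T_i$. Each exhausted tree is counted at most twice. ☐

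**LEMMA 2.3.** *Consider a cut of a piece $(X,Q)$.*

(i) *If $F'$ serves the terminals after the cut and $F''$ solves the inner problem, then $F'\cup F''\cup B$ serves them before the cut.*

(ii) *Let $a\ge0$ be an integer vector whose support serves the terminals before the cut. Then the support of $a'=a^X+\chi^B$ serves them after it, and the inner problem has a solution of cost at most $c(a)-c(a')+2\lambda(a)+c(B)$.*

*Proof.* (i) Take a component of the union other than that of $B$. Its terminals from $X$ are neutral because of $F''$, and its other terminals are neutral because of $F'$. The component of $B$ is then neutral as well.

(ii) Each component of the support of $a$ lies inside $X$, lies outside $X$, or has a link in $\partial X$. The outside components survive in $a'$. After the move, $a'$ joins the terminals of all other components to $B$, and together these terminals are neutral.

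For the inner problem, take the edges of $a$ in $X$ and the paths $P_v$ for its links in $\partial X$. The inside components survive, and every other terminal of $X$ is joined to $Q$. The cost is at most $c(a|_X)+\lambda(a)$, while $c(a')=c(a|_{E-X})+\lambda(a)+c(B)$. ☐

When $T$ has no edges, all terminals share one vertex. By part (i), every pass therefore produces a feasible solution. Its quality depends on the next theorem, which is proved in Section 3.

**THEOREM 2.4.** *Under the hypothesis of Theorem 1.1, the constants $\Delta$ and $\Delta'$ can be chosen so that the following holds. Whenever the algorithm chooses a piece $(Z,Q_0)$ of the second kind, the table returns a solution whose cost exceeds the inner optimum by at most $20\eta\,w(Z)$.*

**THEOREM 2.5.** *Under the same hypothesis, the algorithm in Figure 1 returns a set of cost at most $\mathrm{opt}+160\eta\tau$, where $\mathrm{opt}$ is the least cost of serving its terminals.*

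*Proof.* Fix a pass, and let $w_j$ and $\pi_j$ refer to its $j$th cut. Initially $c(z)\le3\tau$. The $j$th cut lowers $c(z)$ by at least $w_j-2\pi_j\ge w_j/2$. Hence

$$\sum_jw_j\le6\tau,\qquad\sum_j\pi_j\le6\eta\tau. \tag{1}$$

Let $x^0$ be the initial value of $x$, and let $x^*$ be the incidence vector of an optimal solution. The latter is supported on $E_0$, since $\mathrm{opt}\le\tau$. Before the $j$th cut, $x=M_jx^0+b_j$, where $b_j\ge0$ comes from the earlier graphs $B$. Applying the same updates to $x^*$ gives $M_jx^*+b_j$.

Now apply Lemma 2.3(ii) to these vectors and sum over $j$. Since $\lambda_j(b_j)+c(B_j)\le\pi_j$, the inner optima total at most $\mathrm{opt}+2\ell(x^*)+2\sum_j\pi_j$, where $\ell(a)=\sum_e\ell_ea_e$. A trivial solution for a piece of the first kind costs at most $\eta w_j$. By Theorem 2.4 and (1), the pass therefore has cost

$$c(F)\le\mathrm{opt}+2\ell(x^*)+3\sum_j\pi_j+20\eta\sum_jw_j\le\mathrm{opt}+2\ell(x^*)+138\eta\tau. \tag{2}$$

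It remains to find a pass in which $\ell(x^*)$ is small. In every pass, $\ell(x^0)\le\sum_j\pi_j\le6\eta\tau$. Since $x^0_e\ge1/m$ on $E_0$, the number $g_e=\ell_e/(\tau mc_e)$ lies in $[0,1]$. The choice of $x^0$ also gives

$$\frac{\sum_eu_eg_e}{\sum_eu_e}\le\frac{\ell(x^0)}{\tau^2m}\le\frac{6\eta}{\tau m}.$$

Let $p$ be the number of passes. We compare the final $u_e$ with the final sum of all weights, using $2^{g_e}\le1+g_e$. This gives

$$\ln2\sum_{\text{passes}}g_e\le\ln m+\frac{6\eta p}{\tau m}\le\frac{7\eta p}{\tau m}.$$

So for each $e\in E_0$, the average of $\ell_e$ over the passes is at most $11\eta c_e$. Some pass thus has $\ell(x^*)\le11\eta\tau$, and (2) finishes the proof. ☐

By Lemma 2.2 and Theorem 2.5, the total cost, including the rounding error, is at most

$$(1+2\varepsilon)Z^*_{IP}+O(\eta)\cdot6Z^*_{IP}/\varepsilon=(1+O(\varepsilon))Z^*_{IP}.$$

Rescaling $\varepsilon$ gives the guarantee of Theorem 1.1.

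### 2.3. Implementing the Algorithm

The number of passes is polynomial because $\tau=O(n/\eta)$. All entries of $z$ are multiples of $1/m$, so every $w_j$ is at least $1/m$. By (1), a pass makes at most $6\tau m$ cuts. The losses are computed by maintaining the vectors $M_j\chi^e$ for $e\in E_0$. These are integral and at most $m$ times the current $x$, so all numbers have polynomial length.

To find a piece of the first kind, enumerate $Q$ and an edge with $z_e>0$ that is required to lie in $X$. Then minimize $\lambda(z)+c(T\cap X)-\eta w(X)$ over $X$. This is a cut function plus a linear function of the nodes, so one minimum cut computation suffices.

Since $T$ is connected, a subset of its nodes is determined by its boundary links in $T$ and the membership of one node. Hence $\mathcal D$ has polynomial size, and so does the list of possible sets $T\cap X$ for a piece of the second kind. Once $T\cap X$ and $Q$ are fixed, minimizing the left side of the defining inequality is again a minimum cut problem. Finally, testing whether a set fits an index takes at most $n$ oracle calls.

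## 3. Solving a Smallest Piece

We now prove Theorem 2.4. We may assume that $h\ge4$, and we use two published results.

**FACT A** (Klein, Plotkin and Rao [16]; Gupta, Krauthgamer and Lee [14]). *There is $\beta=\beta(h)\ge1$ with the following property. Let $G$ be $K_h$-minor-free or have doubling dimension $O(h)$. For any $r>0$ and any edge multiplicities $\mu\ge0$, the set $V$ can be partitioned into sets of $d$-diameter at most $r$ so that the edges between different sets have total multiplicity at most $(\beta/r)\sum_e\mu_ec_e$.*

**FACT B** (DeVos et al. [11]). *For all $h$ and $j$ there is $t$ such that the edges of any $K_h$-minor-free graph can be partitioned into $j+1$ classes, any $j$ of which form a graph of treewidth at most $t$.*

### 3.1. An auxiliary graph

Fix the chosen piece $(Z,Q_0)$ and an optimal solution $F^*$ of its inner problem. If $Z$ contains no terminal, the table returns the empty set. Otherwise, fix a vertex $o\in Z$ that holds a terminal.

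Let $H$ be the multigraph on $V$ with two sorts of edges. Each $e\in Z$ with $z_e>0$ has a copy of *multiplicity* $z_e$, and each edge of $F^*$ has a separate copy of multiplicity 1. A link has the multiplicity of its edge.

We also give each vertex $v$ an *outer link*, which is located at $v$ and belongs to $\partial X$ whenever $v\in X$. Its multiplicity is the $z$-value of the links of $\partial Z$ located at $v$, plus 1 if $v\in Q_0\cup\{o\}$. The outer links have total multiplicity at most $2\Delta+1$.

For a set $X$ of nodes of $H$, let $\deg X$ be the total multiplicity of $\partial X$. Define the weight $w_H$ and the patching cost $\pi_H$ as before, using these multiplicities. The trivial solution shows that $c(F^*)\le2w(Z)$, so $w_H(H)\le3w(Z)$.

The copies of the edges of $T\cap Z$ and of $F^*$ are *solid*, and so are their links. Let $\Sigma$ consist of the solid edges, their ends, $Q_0$, and the vertices of $Z$ that hold terminals.

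Every component of $\Sigma$ meets $Q_0$ or $T\cap Z$, because every nontrivial component of $F^*$ contains a terminal of $Z$. A walk in $T$ from $T\cap Z$ to $o$ either stays in $Z$ or reaches a link of $\partial Z$. Hence every component of $\Sigma$ has an outer link of multiplicity at least 1. It follows that

$$X\cap\Sigma\text{ has at most }\deg X\text{ components, for every }X. \tag{3}$$

Put $\xi=\eta^2/12$.

**LEMMA 3.1.** *If $o\notin X$, $w_H(X)>0$, $\deg X\le\Delta/2$ and $1\le|Q|\le\Delta$, then $\pi_H(X,Q)>\xi\,w_H(X)$.*

*Proof.* Suppose not. Let $\hat X\subseteq Z$ consist of the vertices of $X$ that lie in $Z$ and the edges of $Z$ whose copies lie in $X$. Each link of $\partial\hat X$ with positive $z$-value is accounted for by an ordinary or outer link of $\partial X$ at the same location. So $z(\partial\hat X)\le\deg X$ and $\pi(\hat X,Q)\le\pi_H(X,Q)$.

Delete from $F^*$ its edges in $X$. Add the edges of $T\cap\hat X$, a tree connecting $Q$, and a shortest path to $Q$ from the location of each link in $\partial X$ of multiplicity at least 1.

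Consider the components of $(V,F^*)$ that meet $X$. All their terminals from $Z$, and all their vertices in $Q_0$, are now joined to $Q$. Those outside $X$ reach $\partial X$ along $F^*$. Terminals inside $X$ reach $\partial\hat X$ along $T$, because $o\notin\hat X$. Vertices of $Q_0$ inside $X$ have outer links.

The other components of $F^*$ are intact, so the new edge set solves the inner problem. The optimality of $F^*$ gives

$$c(F^*\cap X)\le c(T\cap\hat X)+\pi_H(X,Q).$$

Thus $w_H(X)\le2w(\hat X)+\xi w_H(X)$. It follows that $w_H(X)\le3w(\hat X)$ and $\pi(\hat X,Q)\le\eta^2w(\hat X)/4$.

If $c(T\cap\hat X)\le\eta w(\hat X)/2$, then $(\hat X,Q)$ is a piece of the first kind. Otherwise it is a piece of the second kind with fewer nodes of $T$ than $Z$. Both contradict the algorithm's choice. ☐

We also have $z_e<2/\eta$ for every edge $e$. Otherwise $\{e\}$, with $Q$ its two ends, would be a piece of the first kind.

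### 3.2. Covering by narrow sets

Let $\gamma$ be a sufficiently small absolute multiple of $\xi$, and put

$$\alpha=\frac{\gamma^2}{2\beta},\qquad\kappa=\frac{\beta^2}{\gamma^2},\qquad M=\alpha^{-1/\alpha}.$$

A set of nodes of $H$ is *narrow* if it avoids $o$ and has degree at most $\kappa$. Each single edge is narrow. The next lemma is the only place in this section that uses the restriction on $G$.

**LEMMA 3.2.** *If $\Delta$ is large enough in terms of $h$ and $\eta$, there are disjoint narrow sets that cover all but $\eta\,w_H(H)$ of the weight, and whose total degree is bounded in terms of $h$, $\eta$ and $\Delta$.*

*Proof.* Here $O(\cdot)$ hides absolute constants.

*Choosing a scale.* For $L\ge0$, let

$$g(L)=\min_{\mathcal R}\Bigl\{w_H\bigl(H-\textstyle\bigcup\mathcal R\bigr)+L\sum_{R\in\mathcal R}\deg R\Bigr\},$$

where $\mathcal R$ ranges over families of narrow sets. An optimal family can be made disjoint. Indeed, the inequality $\deg(R-R')+\deg(R'-R)\le\deg R+\deg R'$ lets us shrink one of two overlapping sets without raising its degree.

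The function $g$ is bounded, concave and piecewise linear. It vanishes at 0, and by (3) it is positive elsewhere. Let $g'$ be its right derivative, and take the least $L>0$ with $Lg'(L)\le\alpha g(L)$. Write $W=g(L)$. For $0<s<L$ we have $(\ln g)'(s)>\alpha/s$, and therefore

$$g(L/M)\le M^{-\alpha}W=\alpha W.$$

Put $r_0=L/M$, $r_1=\beta L/\gamma$ and $r_2=\beta r_1/\gamma=\kappa L$. Let $\mathcal S$ be a disjoint optimal family at $r_0$, and call the nodes it does not cover *light*. The light nodes weigh at most $\alpha W\le\eta\,w_H(H)$, and $\mathcal S$ has total degree at most $\alpha W/r_0\le MW/L$. So $\mathcal S$ proves the lemma once we bound $W/L$.

A constant $N=N(h,\eta)$ will be chosen below, and we require $\Delta\ge2NM$. Suppose for a contradiction that

$$W/L>\max\{(2\Delta+1)/\alpha,\ N/\gamma\}.$$

Take an optimal family at $L$ of total degree $g'(L)$, and let $Y$ be the set it leaves uncovered. Then $(1-\alpha)W\le w_H(Y)\le W$ and $\deg Y\le2\alpha W/L=\gamma W/r_1$. Adding a set cannot improve the family, so

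$$w_H(X\cap Y)\le L\deg X\quad\text{for every narrow }X. \tag{4}$$

In particular, every edge in $Y$ has cost at most $2L$.

The *span* of a set of nodes consists of its vertices and the ends of its edges. To *divide $Y$ at scale* $r\ge4L$, apply Fact A to the edges of $Y$ and place each edge with one of its ends. Each part has a span of diameter at most $2r$, and the links between parts have total multiplicity at most $\beta W/r$.

Divide $Y$ at scale $r_2$ into *zones*. Call the links between zones and the links in $\partial Y$ *broken*. They have total multiplicity at most $2\gamma W/r_1$.

*Forming groups.* We construct disjoint *groups* $X_i$, each inside one zone. Each group has a set of *hubs* in the span of that zone. After some further links are declared broken, the following will hold.

(a) Each group weighs at most $NL$, and together they weigh $(1-O(\gamma))W$.

(b) The groups have $O(\gamma)W/r_2$ hubs in total.

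(c) The broken links have total multiplicity $O(\gamma)W/r_1$.

(d) Each unbroken link of $\partial X_i$ is located within $r_0$ of a hub of $X_i$. Summed over all groups, these links have multiplicity $O(\gamma)W/r_0$.

An *atom* is a component of the intersection of a zone with a member of $\mathcal S$. By (4), an atom weighs at most $\kappa L$. Its unbroken boundary links lie in the boundary of that member of $\mathcal S$.

Suppose first that the metric is doubling. A zone of weight at most $NL$ is a group without hubs. In a heavier zone, discard the light nodes and pack the atoms into groups of weight at most $NL$. If $N\ge2\kappa$, we can arrange that all but one of them weigh at least $NL/2$. This creates at most $3W/(NL)$ groups over all heavy zones. As hubs for each, take an $r_0$-net of the span of its zone. The size of this net is bounded in terms of $h$ and $r_2/r_0=\kappa M$. Hence (a)–(d) hold for large $N$.

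Suppose now that $G$ is $K_h$-minor-free. Apply Fact A at scale $r_0$ to the light edges. Call a light edge of a zone *loose* if this partition separates its ends, or if one of its ends is not a light vertex of that zone. Partition each zone into *cells*: the atoms, the single loose edges, and the components of the remaining light nodes. Call cells of the last sort *small*.

A small cell has diameter at most $r_0$, and all its boundary links are located in it. Any other cell has weight at most $\kappa L$ and unbroken boundary multiplicity at most $\kappa$. The unbroken links between cells have total multiplicity $O(\gamma)W/r_0$. To see this, note that each belongs to a loose edge or leaves a member of $\mathcal S$. Each loose edge in turn is separated by the partition, has a broken link, or has a link leaving a member of $\mathcal S$.

Cells are connected, and doubling or subdividing edges creates no $K_h$ minor. Hence the graph of cells and unbroken links is $K_h$-minor-free. Apply Fact B with $j=\lceil r_1/r_0\rceil$, and break the links in the class of least multiplicity. This preserves (c) and leaves treewidth at most $t=t(h,\eta)$.

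For each zone take a rooted binary tree decomposition of width at most $t$, and assign the weight of each cell to its highest bag. Proceeding upwards, mark a bag whenever the weight remaining in its subtree exceeds $NL$, and then remove that weight. At most $W/(NL)$ bags are marked in all.

Deleting the marked bags splits the decomposition trees into subtrees. Each subtree gives a group, made of its cells that occur in no marked bag. This group weighs at most $NL$. An unbroken link leaving it enters a cell of an adjacent marked bag, and each marked bag is adjacent to at most three subtrees.

For each small cell in a marked bag, give one of its vertices as a hub to the adjacent groups. For each other cell in a marked bag, break its boundary links. This creates at most $3(t+1)W/(NL)$ hubs and adds at most $\kappa(t+1)W/(NL)$ to the broken multiplicity. The weight of $Y$ outside the groups is at most $\alpha W+\kappa(t+1)W/N$. Again (a)–(d) hold for large $N$.

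*Patching the groups.* Discard the group containing $o$, if there is one. It weighs at most $NL\le\gamma W$. Divide $Y$ at scale $r_1$, which splits each remaining group into parts. The links between parts have total multiplicity at most $\gamma W/L$.

Call a part of $X_i$ *anchored* if it is incident to an unbroken link of $\partial X_i$. The unanchored parts have total degree $O(\gamma)W/L$. By (4), the narrow ones among them have total weight $O(\gamma)W$. The others number $O(\gamma)W/(\kappa L)=O(\gamma)W/r_2$.

Let $Q_i$ consist of the hubs of $X_i$ and one vertex from the span of each unanchored part that is not narrow. By (b),

$$\sum_i|Q_i|=O(\gamma)W/r_2,\qquad\sum_i\mathrm{mst}(Q_i)\le2r_2\sum_i|Q_i|=O(\gamma)W.$$

The span of every part lies within $3r_1$ of $Q_i$, except possibly for the narrow unanchored parts.

For $\rho\in[3r_1,4r_1]$, let $X_i'$ consist of the nodes of $X_i$ whose span lies within $\rho$ of $Q_i$. It is empty if $Q_i$ is empty. A new boundary link belongs to an edge $e$ of a narrow unanchored part, and it occurs only for $\rho$ in an interval of length at most $c_e$. So for some $\rho$ the new links have total multiplicity $O(\gamma)W/r_1$.

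All links of $\partial X_i'$ are located within $4r_1$ of $Q_i$. Together with (c) and (d), this gives

$$\sum_i\bigl[\pi_H(X_i',Q_i)+r_0(\deg X_i'+|Q_i|)\bigr]=O(\gamma)W,\qquad\sum_iw_H(X_i')\ge W/2,$$

where the sums run over the groups with $Q_i\ne\emptyset$. By the choice of $\gamma$, some $X_i'$ of positive weight has its bracket at most $\xi w_H(X_i')\le NL$. Then $\deg X_i'+|Q_i|\le NM\le\Delta/2$, which contradicts Lemma 3.1. ☐

### 3.3. Splitting narrow sets

A *$k$-splitting* of a set $U\subseteq\Sigma$ is a rooted binary tree of sets with root $U$. Each internal set is the disjoint union of its two children, and every set has at most $k$ solid links in its boundary. A partition into boundedly many sets, each with boundedly many solid boundary links, can be arranged as a splitting with bounded $k$.

**LEMMA 3.3.** *There is a function $\varphi$, depending only on $\xi$, with the following property. Let $o\notin X$, $\deg X\le k$ and $\Delta\ge2\varphi(k)$. Then $X$ has disjoint subsets $X_j$, each of degree at most $\varphi(k)$, with*

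$$\sum_jw_H(X_j)\le(1-\xi/32)\,w_H(X).$$

*Moreover, $X\cap\Sigma$ has a $\varphi(k)$-splitting whose leaves are single nodes or sets $X_j\cap\Sigma$.*

*Proof.* Assume $k\ge1$, and put $\sigma=32/\xi$. First remove, as single leaves, the solid edges of $X$ that have an end outside $X$. There are at most $k$ of them, and removing them does not raise the degree.

Call a bipartition *weak* if both sides meet $\Sigma$, no solid link joins the sides, and the links joining them have total multiplicity at most $\sigma$. Split along weak bipartitions for as long as possible. By (3), this gives at most $k$ sets, each of degree at most $k_1=k(1+\sigma)$. It suffices to treat one of them, which we again call $X$. We may assume that it meets $\Sigma$ and has weight $W>0$.

Put $a=\xi/24$ and $r=aW/k_1$. Let $Q$ be a maximal set of vertices of $X\cap\Sigma$ at pairwise distances at least $r$. A connected graph of cost $C$ contains at most $1+2C/r$ such vertices, so $|Q|\le k_1+2k_1/a$ by (3). Let $X_\rho$ consist of the nodes of $X$ whose span lies within $\rho$ of $Q$. Then $X_r\supseteq X\cap\Sigma$.

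Suppose that $w_H(X-X_{2r})\ge aW$. Averaging over $\rho\in[r,2r]$ gives a set $X_\rho$ of degree at most $k_1+W/r=k_1+k_1/a$. It weighs at most $(1-a)W$, and we use it as the only $X_j$.

Otherwise, averaging over $\rho\in[2r,3r]$ gives a set $X_\rho$ of degree at most $k_1+aW/r=2k_1$ and weight at least $W/2$. We have $\pi_H(X_\rho,Q)\le\mathrm{mst}(Q)+6aW$. Lemma 3.1 then yields

$$\mathrm{mst}(Q)\ge\xi W/4.$$

For $\rho>0$, form clusters of $Q$ by joining points at distance at most $2\rho$. When there are at least two clusters, each cluster $C$ defines a *moat*: the nodes of $X$ whose span lies within $\rho$ of $C$. The moats form a laminar family. The integral over $\rho$ of the number of moats is at least $\mathrm{mst}(Q)/2\ge\xi W/8$.

A link $(v,e)$ joins a moat to the rest of $X$ only when $d(v,Q)\le\rho<d(v,Q)+c_e$, and then for only one moat. So the multiplicity of such links, summed over moats and integrated over $\rho$, is at most $2W$.

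Call a moat *thin* if its links to the rest of $X$ have total multiplicity at most $\sigma$. The thin moats contribute at least $\xi W/8-2W/\sigma=\xi W/16$ to the integral. Since $X$ has no weak bipartition, each thin moat cuts a solid link. Hence the solid edges with a link cut by a thin moat have total cost at least $\xi W/32$.

Consider the laminar family consisting of $X$ and the thin moats. Each member has degree at most $k_1+\sigma$ and at most $|Q|$ children. So each remainder has degree at most $k_1+(|Q|+1)\sigma$.

From each remainder remove, as single leaves, the solid edges that have an end outside it, and let the $X_j$ be what is left. This does not raise any degree, and it removes all the edges counted above. Each member of the family is now the disjoint union of its children, one set $X_j$, and boundedly many single edges. This gives the splitting. We take $\varphi(k)$ larger than all the bounds that occurred. ☐

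Apply Lemma 3.3 to the sets of Lemma 3.2, then to the resulting sets, and so on, for $\lceil(32/\xi)\ln(1/\eta)\rceil$ rounds. The degrees start at $\kappa$ and stay bounded independently of $\Delta$. We now fix $\Delta$ large enough for Lemma 3.2 and for all these applications. Below, "bounded" means bounded in terms of $h$ and $\eta$.

**LEMMA 3.4.** *For a bounded $k$, the graph $\Sigma$ has a $k$-splitting in which each leaf is a single edge or a connected subgraph. The subgraph leaves have total cost at most $6\eta\,w(Z)$.*

*Proof.* By (3), boundedly many of the sets of Lemma 3.2 meet $\Sigma$. The uncovered part of $\Sigma$ has boundedly many solid boundary links, and we make it a leaf. After the rounds just described, the leaves other than single nodes weigh at most $2\eta\,w_H(H)\le6\eta\,w(Z)$.

From each such leaf, split off the edges that have an end outside it, and split the rest into components. Each component has a solid boundary link or is a component of $\Sigma$, so there are boundedly many per leaf. Single vertices count as subgraph leaves. ☐

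### 3.4. Analysis of the table

The table can finish a component only when it recognizes a neutral set in $\mathcal D$. The next lemma provides such sets.

**LEMMA 3.5.** *Let a graph have edge set $F_1\cup T_1$ and a possibly empty set of roots. We can add edges of $T_1$ of cost at most $2\eta\,c(T_1)$ to $F_1$, obtaining $F_2$, and find a laminar family of vertex sets with the following properties. Each member is connected in the graph, is a union of rootless components of $F_1$, and is left by at most $1/\eta$ edges. The remainders of the members are exactly the rootless components of $F_2$.*

*Proof.* Contract the components of $F_1$, and identify those containing roots into one root. Run the growth procedure, calling a rootless component active when more than $1/\eta$ edges leave it. Then

$$\sum_Sy_S\le\eta\sum_Sy_S|\delta(S)|\le\eta\,c(T_1).$$

Take the rootless members of $\mathcal L$ and apply Lemma 2.1. ☐

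*Proof of Theorem 2.4.* Let $F_1$ consist of $F^*$ and all edges of the subgraph leaves of Lemma 3.4. Apply Lemma 3.5 to $\Sigma$ with roots $Q_0$. The terminals of $Z$ in each member of the resulting family are neutral.

Give each member one *anchor* in its remainder. Add $V(\Sigma)$ as a top member, with $Q_0$ as its anchors. Every component of $F_2$ now contains an anchor.

For $S\subseteq V(\Sigma)$, let $D(S)$ consist of the nodes of $T\cap Z$ whose span lies in $S$. The number of links of $T$ in $\partial D(S)$ is at most $\Delta$ plus the number of edges of $\Sigma$ leaving $S$.

We show, from smaller members to larger ones, that for each member $S$ the table finds a set fitting $D(S)$ with the anchors of $S$ as singleton blocks. If $S$ is not the top member, it is neutral and has one anchor. That set then fits $(D(S),\emptyset)$ as well.

Fix $S$, with remainder $C$, and let $\Gamma$ be the subgraph of $F_2$ on $C$. For each set $U$ of the splitting, let $S_U$ be the union of $U\cap C$ and the children of $S$ whose anchors lie in $U$.

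The sets $S_U$ and $U\cap S$ differ only inside children that $U$ separates. There are at most $k$ such children, because each is connected and so contains a link of $\partial U$. Hence at most $k+(k+1)/\eta$ edges of $\Sigma$ leave $S_U$.

For each component of $\Gamma\cap U$, form a block from its anchors and the locations of the links of $\Gamma$ that leave it. This block is nonempty. Let $\Pi_U$ be the family of these blocks. Their number and sizes are at most $k+\Delta$. So for large enough $\Delta'$, every pair $(D(S_U),\Pi_U)$ is an index.

Let $U$ have children $U_1$ and $U_2$. We claim that the union of any two sets fitting their indices fits the index of $U$. A component of $\Gamma\cap U$ consists of components of $\Gamma\cap U_1$ and $\Gamma\cap U_2$ joined by links. The location of each such link lies in the blocks on both sides. So the union connects all these old blocks, and hence the new block, which they cover.

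It follows that a component of the union that meets no new block meets no old block. Its terminals in $D(S_{U_1})$ and in $D(S_{U_2})$ form two disjoint neutral sets. This proves the claim.

It remains to treat the leaves $U$.

- If $U$ is a single edge of $\Gamma$, use a shortest path between its ends. For any other single edge, use the empty set.
- If $U$ is a subgraph inside $C$, use the edges of $T\cap Z\cap U$. They form a basic set, and $T\cap Z\cap U$ has boundedly many components. Join these components and the vertices of the one block by a minimum spanning tree of shortest paths. Since $U$ connects them all, the paths cost at most $2c(U)$. We obtain a union of boundedly many basic sets, of cost at most $3c(U)$.
- Any other subgraph leaf lies inside one child of $S$ or outside $S$, because it is connected in $F_1$. If it contains the anchor of a child $S'$, use the entry at $(D(S'),\emptyset)$. Otherwise use the empty set.

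We fix $\Delta'$ larger than all these bounds. Taking $U=\Sigma$ completes the induction step. The family has at most $n+1$ members and the splitting has depth at most $n+2|E|$, so the table runs for enough rounds.

Over the whole induction, each single-edge leaf in $F_2$ is paid for once, and each subgraph leaf is paid for at most three times. The entry for the top member therefore costs at most

$$c(F^*)+2\eta\,c(T\cap Z)+18\eta\,w(Z)\le c(F^*)+20\eta\,w(Z).$$

This set also fits the index from which the table returns its answer. ☐

## 4. Applications of the Algorithm

Throughout this section the graph satisfies the hypothesis of Theorem 1.1.

**Point-to-point connection problems.** In the non-fixed problem of Li, McCormick and Simchi-Levi [18], there are $p$ sources and $p$ destinations, and every component must contain equally many of each. The guarantee in [13] is $2-1/p$. Theorem 1.1 gives $1+\varepsilon$.

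More generally, give each vertex a charge in an abelian group, with total charge zero, and require every component to have charge zero. The corresponding function is proper. The theorem applies whenever sums of charges can be tested for zero in polynomial time, whatever the size of the group.

**Exact partitioning problems.** Here $V$ must be partitioned into trees, or into paths, of exactly $k$ vertices each, with costs given by $d$. The reduction in [13] starts from a forest whose component sizes are multiples of $k$, and loses a factor of $2(1-1/k)$. Using our scheme for that forest improves the guarantee from $4(1-1/k)(1-1/n)$ to $2(1-1/k)+\varepsilon$.

**Euclidean instances.** Suppose the terminals lie in a Euclidean space of fixed dimension, and any point may be used as a Steiner point. The algorithm of [13], run on the terminals alone, returns a value $U$ between the optimum and four times the optimum. An optimal forest has $O(|A|)$ vertices, all within $U$ of a terminal. We may therefore restrict the Steiner points to a polynomial-size grid of spacing $\varepsilon U/|A|$, at a loss of $O(\varepsilon U)$. The resulting metric is doubling, so every proper function has an approximation scheme.

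**The generalized Steiner tree problem.** This is the Steiner forest problem, and it is the best studied case. Besides [4, 6, 9], there are schemes for the Euclidean plane [8] and faster schemes for planar graphs [12]. For Steiner trees in minor-free graphs, Cohen-Addad [10] gave a quasi-polynomial scheme, and Le [17] recently gave a randomized polynomial one. Our algorithm is not meant to compete with specialized ones in speed. Its contribution is that the requirement need not come from prescribed pairs.

## 5. An Extension

Lemmas 2.2 and 3.5 hold in every graph. They show that oracle access to $f$ is never, by itself, an obstacle to a guarantee of $1+\varepsilon$.

**THEOREM 5.1.** *Fix $\varepsilon>0$. For any connected graph and any proper function $f$, a solution of cost at most $(1+\varepsilon)Z^*_{IP}$ can be found with polynomially many evaluations of $f$, if the running time is unrestricted.*

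*Proof.* Compute the trees $T_i$. For each vertex set of $T_i$ that is left by at most $1/\eta$ edges of $T_i$, evaluate $f$ on its intersection with $A_i$. Call a terminal set *certified* if it is a neutral set found in this way, minus a disjoint union of other such sets contained in it. Certified sets are neutral.

By exhaustive search, find a cheapest edge set whose components all meet $A_i$ in certified sets. Apply Lemma 3.5, without roots, to $T_i$ and an optimal solution for $A_i$. It shows that the set found costs at most $\mathrm{opt}(A_i)+2\eta\,c(T_i)$. Now use Lemma 2.2 and rescale $\varepsilon$. ☐

## 6. Concluding Remarks

Apart from the rounding of costs, the restriction on the graph is used only in Lemma 3.2, so proving that lemma for other classes would extend the scheme to them. Two questions remain. The first is whether the exponent of the running time can be made independent of $\varepsilon$ when $f$ is given by an oracle. The second is the best polynomial-time guarantee for proper functions in unrestricted graphs, which this paper does not improve.
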